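\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\exact}{exact}

\title{On Exact Coordinate Minimization of Convex Piecewise-Affine Functions: A Characterization by Monotone Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coordinate minimization of a pointwise maximum of affine functions, the scheme behind max-sum diffusion, is trapped at every point that satisfies the sign relaxation of the optimality condition. Whether such points are optimal depends on how the problem is written. We determine when it can be rewritten compactly so that they all are. For an integer matrix $A$, the functions $\max(Ax+b)$ have a polynomial-size reformulation, valid for all $b$, on which the method converges to a global minimum from every initial point, if and only if the optimality condition, as a Boolean function of the active set, has polynomial-size monotone circuits. The main step shows that the sign relaxation is universal: after a reformulation, it enforces any necessary optimality condition computed by a monotone circuit. If the optimal value may move by $\epsilon>0$, the obstruction disappears. Every $A$ then has a formulation of polynomial size, independent of $\epsilon$, all of whose traps are $\epsilon$-optimal.
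\end{abstract}

\section{Introduction}

{\em Coordinate minimization\/} improves one variable at a time by solving a univariate problem exactly. On a non-differentiable convex function it can stop short of the minimum. It is nevertheless a standard tool for large dual LP relaxations, where it appears as max-sum diffusion \cite{Werner07}, TRW-S \cite{Kolmogorov06} and other {\em convergent message-passing\/} algorithms. Werner \cite{Werner17} extended diffusion to any pointwise maximum of affine functions and showed that its fixed points satisfy a {\em sign relaxation\/} of the optimality condition. Vor\'a\v cek and Werner \cite{VW24} proved that bounded iterates converge to a fixed point.

This leaves the question of when the fixed points are optimal. They are for pairwise graphical models with two labels or with submodular energies, and Dlask and Werner \cite{DW20} found a further class of linear programs with this property. They stressed that equivalent formulations of one problem can behave differently, and they regarded a succinct characterization as out of reach. For a given formulation, optimality is equivalent to completeness of a constraint propagation rule \cite{DW23}. That criterion does not tell whether a problem has {\em some\/} small formulation that the method solves.

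We answer this question up to polynomial factors. Fix the slopes of the affine functions and let the offsets vary. The optimality condition is then a monotone Boolean function of the active set. We prove that a small reformulation without non-optimal traps exists exactly when this function has a small monotone circuit (Theorem~\ref{th:char}). The answer is the same if we allow sums of maxima and blocks of bounded dimension (Theorem~\ref{th:blocks}).

The closest earlier result is due to Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW09}. They showed that a constraint propagator has a small CNF decomposition iff it has a small monotone circuit. Our passage from reformulations to circuits is short: it adds an averaging argument to their unrolling of propagation. The substance of this paper is the converse (Theorem~\ref{th:sim}). For CNF, the converse is the Tseitin encoding. Here every added constraint brings a new multiplier and possibly new traps, and these must be removed without changing the optimal value.

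The same construction shows that an arbitrarily small perturbation of the optimal value makes the circuit unnecessary (Theorem~\ref{th:eps}). Small perturbations are also how the auction algorithm \cite{Bertsekas88} and smoothing \cite{Savchynskyy12} avoid traps. Those methods alter the update or leave the piecewise-affine class, and we keep both. Our results concern the limits of the method. We prove no polynomial bound on the number of iterations.

\section{Reformulating a Pointwise Maximum of Affine Functions}

For $y\in\R^m$, let $\max y$ be its largest component and let $\argmax y\subseteq[m]=\{1,\ldots,m\}$ be the set of indices attaining it. Let $A\in\mathbb Z^{m\times n}$ have rows $a_1^T,\ldots,a_m^T$ and binary encoding length $L$. We study the functions
\[
f_b(x)=\max(Ax+b),\qquad b\in\R^m .
\]
The rows in $\argmax(Ax+b)$ are {\em active\/} at $x$. We assume that these functions are bounded from below, so that the polytope
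\[
P=\{\,\lambda\in\R^m\mid \lambda\ge0,\ 1^T\lambda=1,\ A^T\lambda=0\,\}
\]
is non-empty. By LP duality, the optimal value is
\[
h(b)=\min_x f_b(x)=\max_{\lambda\in P}b^T\lambda .
\]

The next notions apply to any real matrix. A {\em move\/} changes one variable without increasing the objective. A {\em trap\/} is a point from which no finite sequence of moves reaches a smaller value. A set of rows is {\em consistent\/} if, in each column, it contains a negative entry iff it contains a positive entry. The following fact is essentially known \cite{Werner17,WPD20}.

\begin{proposition}\label{th:trap}
A point is a trap iff its active set has a non-empty consistent subset.
\end{proposition}

\begin{proof}
Let $I$ be such a subset. Changing a variable that occurs in the rows $I$ increases the objective. So every move leaves these rows unchanged and active.

If there is no such subset, the active set is inconsistent in some column. A small move in that variable lowers all active rows that contain it. Either the objective decreases, or the active set shrinks and we repeat.
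\end{proof}

The condition in Proposition~\ref{th:trap} is the sign relaxation. The {\em unique rule\/} of \cite{Werner17} updates a variable by minimizing the maximum of the rows that contain it. Call a matrix {\em regular\/} if it has no zero column and some combination of its rows with all coefficients positive is zero.

\begin{proposition}[\cite{Werner17,VW24}]\label{th:conv}
For a regular matrix and any offsets, cyclic coordinate minimization with the unique rule converges to a trap from every initial point.
\end{proposition}

\begin{proof}
The values of the rows stay bounded \cite[Proposition~18]{Werner17}, so the iterates converge to a fixed point \cite[Theorem~2.9]{VW24}. Its active set is consistent \cite[Theorem~9]{Werner17}.
\end{proof}

\begin{definition}
A {\em reformulation\/} of $A$ is a family of functions
\[
g_b(u)=\max(\tilde Au+Bb+d),\qquad b\in\R^m,
\]
with real $\tilde A,B,d$ independent of $b$, such that $\min_u g_b(u)=h(b)$ for all $b$. Its {\em size\/} is the number of rows plus the number of columns of $\tilde A$. It is {\em exact\/} if, for all $b$, every trap of $g_b$ is a minimizer of $g_b$.
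\end{definition}

This allows changes of coordinates, redundant search directions, and auxiliary variables and rows. If a reformulation is not exact, no update rule succeeds for all $b$ and all initial points. If it is exact and $\tilde A$ is regular, the unique rule does.

\section{Monotone Relaxations of the Optimality Condition}

For $I\subseteq[m]$, let $\chi(I)=1$ if $0\in\conv\{\,a_i\mid i\in I\,\}$, and $\chi(I)=0$ otherwise. Equivalently, $\chi(I)=1$ iff $I$ contains the support of a point of $P$. A point $x$ minimizes $f_b$ iff $\chi(\argmax(Ax+b))=1$.

A {\em monotone circuit\/} $C$ consists of binary AND and OR gates, whose number is denoted by $|C|$. We evaluate it on a set through the indicator vector. In particular, $C(\emptyset)=0$.

\begin{definition}
A {\em monotone relaxation\/} for $A$ is a monotone circuit $C$ with $C(I)\ge\chi(I)$ for all $I\subseteq[m]$.
\end{definition}

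The sign relaxation ignores the magnitudes of all coefficients. Our main construction shows that it can still imitate every monotone relaxation.

\begin{theorem}\label{th:sim}
Given $A$ and a monotone relaxation $C$, one can construct in polynomial time a reformulation of size $O(|C|)+L^{O(1)}$, with a regular matrix, that has the following property. For every $b$ and every trap $u$ of $g_b$ there is $x$ such that
\[
f_b(x)=g_b(u)\qquad\text{and}\qquad C(\argmax(Ax+b))=1 .
\]
The point $x$ can be computed with polynomially many arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

In outline, we add variables and inequalities to $P$ that imitate the gates of $C$. The difficulty lies in the points where the new multipliers are positive. We tie these multipliers to a single inequality, which also contains a small penalty term. If its multiplier is positive, the penalty forces the active set to spell out the binary digits of a vector $\lambda$. Consistency then verifies $A^T\lambda=0$ digit by digit, and it leads to a contradiction whether or not the verification succeeds. So this multiplier vanishes at every trap, and the trap comes from a point of the original problem.

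\section{Exact Coordinate Minimization}

Let $\exact(A)$ be the least size of an exact reformulation of $A$. Let $\mon(A)$ be the least number of gates in a monotone circuit for $\chi$.

\begin{theorem}\label{th:char}
We have
\[
\exact(A)\le O(\mon(A))+L^{O(1)},\qquad
\mon(A)\le O\bigl(\exact(A)^3+m\exact(A)\bigr).
\]
Thus a class of matrices has exact reformulations of size polynomial in $L$ iff its optimality conditions have monotone circuits of size polynomial in $L$. The reformulations can then be chosen so that the unique rule converges to a global minimizer from every initial point.
\end{theorem}

\begin{proof}
The first bound and the last claim follow from Theorem~\ref{th:sim}, applied to a circuit for $\chi$, and Proposition~\ref{th:conv}.

Now take an exact reformulation of size $N$. Let $b^0=0$, and for $i\in[m]$ let $b^i$ be minus the $i$-th unit vector. As $h(b^i)\le0$, there are points $u^i$ with $y^i=\tilde Au^i+Bb^i+d\le0$. For $I\subseteq[m]$, let $(u^I,b^I,y^I)$ be the mean of the triples $(u^i,b^i,y^i)$ over $i\in\{0\}\cup([m]\setminus I)$. The vector $b^I$ vanishes on $I$ and is negative elsewhere, so $h(b^I)=0$ iff $\chi(I)=1$. The zero set of $y^I\le0$ is
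\begin{equation}\label{eq:Z}
Z(I)=\{\,r\mid y^0_r=0,\text{ and } I\text{ contains every } i\in[m]\text{ with } y^i_r<0\,\}.
\end{equation}

If $\chi(I)=1$, then $u^I$ minimizes $g_{b^I}$ and its active set is $Z(I)$. So $Z(I)$ has a non-empty consistent subset. Conversely, if $Z(I)$ has such a subset, then $u^I$ is a trap of value $0$, and exactness gives $\chi(I)=1$.

By \eqref{eq:Z}, the set $Z(I)$ is computed by $O(mN)$ AND gates. Starting from it, repeat the following round. Keep a row iff, for each of its non-zero entries, the current set contains an entry of the opposite sign in the same column. A round costs $O(N^2)$ gates, and $N$ rounds leave the greatest consistent subset. A final disjunction computes $\chi$. Constants can be eliminated from this circuit because $\chi$ is not constant.
\end{proof}

We will use the theorem of Beimel and Weinreb \cite{BW06}: every threshold function of $N$ Boolean variables with non-negative weights has a monotone circuit of size $N^{O(1)}$, whatever the weights are.

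\begin{example}
Let $A^T\lambda=0$ be the fractional knapsack system
\[
\lambda_i+\bar\lambda_i=\lambda_0\quad(i\in[k]),\qquad \textstyle\sum_{i\in[k]} w_i\lambda_i=w_0\lambda_0,
\]
with positive integer weights and $w_0\le w_1+\cdots+w_k$. Identify rows with dual variables. Then $\chi(I)=1$ iff $I$ contains $\lambda_0$, meets every pair $\{\lambda_i,\bar\lambda_i\}$, and satisfies
\[
\sum_{i\in[k]:\,\lambda_i\in I}w_i\ge w_0,\qquad
\sum_{i\in[k]:\,\bar\lambda_i\in I}w_i\ge w_1+\cdots+w_k-w_0 .
\]
So there is an exact reformulation of polynomial size, even for exponentially large weights.
\end{example}

\begin{example}\label{ex:match}
Take a bipartite graph with a perfect matching. Index the rows by its edges, and let $A^T\lambda=0$ say that all vertices have the same $\lambda$-weighted degree. Up to scale, $h(b)$ is the maximum weight of a perfect matching, and $\chi(I)=1$ iff $I$ contains a perfect matching.

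For $K_{k,k}$, monotone circuits for $\chi$ have exponential size \cite{CGRSS25}, indeed size $\exp(\Omega(\sqrt k))$ \cite{Rao26}. The same bound therefore holds for $\exact(A)$.

For planar graphs, $\exact(A)$ is polynomial. A fractional perfect matching differs from a fixed perfect matching by a circulation, which is given by potentials of the faces. So $\chi(I)=1$ iff a system of difference constraints with constants in $\{-1,0,1\}$ has no negative cycle, where each edge outside $I$ adds one constraint. A negative cycle is detected by reachability among polynomially many triples (face, length, weight). This is a monotone computation in the missing edges, and De Morgan's laws turn it into a monotone circuit for $\chi$.
\end{example}

The lower bound in Example~\ref{ex:match} depends on preserving the optimal value exactly. Any positive tolerance removes it, for every matrix.

\begin{theorem}\label{th:eps}
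Given $A$, one can construct in polynomial time a regular matrix $\tilde A$, a matrix $B$ and a vector $d$ with the following property. For every $b\in\R^m$, every $\epsilon>0$ and every trap $u$ of
\[
g(u)=\max(\tilde Au+Bb+\epsilon d),
\]
there is $x$ with $f_b(x)\le g(u)\le h(b)+\epsilon$. It can be computed with polynomially many arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:proofs}.
\end{proof}

By Proposition~\ref{th:conv}, the unique rule on this function converges to within $\epsilon$ of $h(b)$ from every initial point. The accuracy enters only through the offsets.

\subsection{Sums of Maxima and Blocks of Variables}

Consider the more general family
\begin{equation}\label{eq:sum}
g_b(u)=\sum_\kappa\max_{r\in R_\kappa}(\tilde Au+Bb+d)_r ,
\end{equation}
where the sets $R_\kappa$ partition the rows. Fix a list of subspaces, called {\em blocks}. A move now adds a vector from one block without increasing $g_b$, and traps are defined as before. Such moves depend on the magnitudes of the coefficients, but for blocks of bounded dimension this gains at most a polynomial.

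\begin{theorem}\label{th:blocks}
Let \eqref{eq:sum} have $N\ge2$ rows and blocks in total, each block of dimension at most $q$. Suppose that, for all $b$, its minimum is $h(b)$ and all its traps are minimizers. Then $\exact(A)\le N^{O(q)}+L^{O(1)}$.
\end{theorem}

\begin{proof}
Let $J$ be a set of rows that meets every $R_\kappa$. Put $D_J(v)=\sum_\kappa\max_{r\in J\cap R_\kappa}(\tilde Av)_r$. For $r\in R_\kappa$, let $D^r_J(v)$ be this sum with its $\kappa$-th term replaced by $(\tilde Av)_r$. Call $J$ {\em stable\/} if
\begin{equation}\label{eq:stable}
D_J(v)>0\quad\text{or}\quad D_J^r(v)\ge0
\end{equation}
for all $r\in J$ and all $v$ in the blocks. Equivalently, $D_J(v)\ge0$, with equality only if $\tilde Av$ is constant on each $J\cap R_\kappa$.

Call a row active if it attains the maximum in its own term. If a stable set is active, every move preserves the value and keeps this set active, so the point is a trap. At a minimizer, the support of an optimal dual solution is active and stable. Indeed, this solution expresses $0$ as a sum of weighted means of $\tilde Av$, one for each $R_\kappa$.

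Choose $u^i$ with $g_{b^i}(u^i)\le0$ and define $y^i$ as in the proof of Theorem~\ref{th:char}. Shift $y^i$ by a constant on each $R_\kappa$, the constants summing to zero, so that $y^i\le0$. The same averaging shows that $\chi(I)=1$ iff $Z(I)$ has a stable subset. Condition \eqref{eq:stable} is monotone in $J$. So we can decide this by deleting the rows that violate it, for $N$ rounds, and testing whether the remainder meets every $R_\kappa$.

It remains to implement a round. Cut each block by the hyperplanes $(\tilde Av)_r=(\tilde Av)_{r'}$ and by the coordinate hyperplanes of some basis. This gives pointed cones with $N^{O(q)}$ extreme rays in total. All $D_J$ and $D_J^r$ are linear on each cone, so stability need only be tested on these rays. For fixed $v$, sorting the numbers $(\tilde Av)_r$ writes each term of $D_J(v)$ as a constant plus a non-negative combination of disjunctions of the indicators of $J$. Both alternatives in \eqref{eq:stable} are thus threshold functions of at most $N$ disjunctions. By \cite{BW06}, $\mon(A)\le N^{O(q)}+O(mN)$, and Theorem~\ref{th:char} applies.
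\end{proof}

\appendix

\section{Proofs of Theorems~\ref{th:sim} and~\ref{th:eps}}\label{sec:proofs}

\subsection{Systems of Linear Forms}

We work on the dual side. A {\em system\/} consists of a finite-dimensional space $W$, a finite indexed family $\Phi$ of linear forms on $W$, and a linear form $e$. We require that the cone
\[
K=\{\,\mu\in W\mid \phi(\mu)\ge0\text{ for all }\phi\in\Phi\,\}
\]
is not $\{0\}$ and that $e$ is positive on $K\setminus\{0\}$. Then $e-\eta\sum_\phi\phi$ is non-negative on $K$ for small $\eta>0$. By Farkas' lemma,
\begin{equation}\label{eq:rho}
e=\sum_{\phi\in\Phi}\rho_\phi\,\phi\qquad\text{with all }\rho_\phi>0 .
\end{equation}

A {\em relation\/} is a linear identity among the members of $\Phi$, regarded as a column of coefficients. Consistency of a set $J\subseteq\Phi$ refers to such columns. If a relation equates positive combinations of two disjoint subfamilies, a consistent set meets both of them or neither.

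\begin{proposition}\label{th:function}
Fix a system and a list of $k$ relations. There is a regular matrix with at most $|\Phi|$ rows and $|\Phi|+k$ columns with the following property. Every form $\psi=\sum_\phi\psi_\phi\phi$ determines offsets, linear in $(\psi_\phi)$, such that the resulting maximum of affine functions $g$ satisfies:
\begin{itemize}
\item[(a)] $\min g=\max\{\,\psi(\mu)\mid\mu\in K,\ e(\mu)=1\,\}$.
\item[(b)] For every trap of value $z$ there is a non-empty set $J\subseteq\Phi$, consistent with the listed relations, such that $ze-\psi$ is a non-negative combination of $\Phi\setminus J$.
\end{itemize}
\end{proposition}

\begin{proof}
Let the columns of $Q$ be the listed relations together with a basis of all relations. Put
\[
g(u)=\max_{\phi\in\Phi}\frac{(Qu)_\phi+\psi_\phi}{\rho_\phi}.
\]
As $u$ varies, the vectors $s_\phi=z\rho_\phi-(Qu)_\phi-\psi_\phi$ range over all solutions of $\sum_\phi s_\phi\phi=ze-\psi$. Also $g(u)\le z$ iff $s\ge0$. Farkas' lemma gives (a). Taking $z=g(u)$ and using Proposition~\ref{th:trap} gives (b).

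It remains to achieve regularity. By strict complementarity there are $v$ and $y\ge0$ with $Qv\le0$ and $Q^Ty=0$, such that $y_\phi>0$ iff $(Qv)_\phi=0$. Delete the rows with $(Qv)_\phi<0$, and then the zero columns. The remaining matrix is regular. Adding a large multiple of $v$ to a point makes the deleted rows inactive and leaves the others unchanged. So the minimum is the same, and each trap of the reduced function gives a trap of $g$ with the same value.
\end{proof}

\subsection{Inference by Consistency}

A {\em calculus\/} for a system is a list of {\em statements\/} $\ell_1\le0,\ldots,\ell_q\le0$ together with a list of {\em rules}. Each $\ell_j$ is a linear form on $W$, and $\ell_q=e$. A rule has one conclusion $\ell_j\le0$ and any number of premises. Each premise is either $\phi\le0$ with $\phi\in\Phi$, or $\ell_{j'}\le0$ with $j'<j$. Rules must be {\em sound\/}: every point of $K$ that satisfies the premises satisfies the conclusion.

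Given $J\subseteq\Phi$, take as axioms the inequalities $\phi\le0$ for $\phi\notin J$. We say that $J$ is {\em refuted\/} if $e\le0$ is derivable from them. The next proposition builds any calculus into the sign relaxation. Its part (b) shows that the new multipliers can be removed again, by a form of Fourier--Motzkin elimination.

\begin{proposition}\label{th:calculus}
Given a system and a calculus, there is a system $(W\times\R^q,\Phi',e)$ with $\Phi'\supseteq\Phi$, whose cone projects onto $K$, and a list of its relations, such that for every non-empty consistent set $J'\subseteq\Phi'$:
\begin{itemize}
\item[(a)] The set $J=J'\cap\Phi$ is not refuted.
\item[(b)] If a form on $W$ is a non-negative combination of $\Phi'\setminus J'$, then it is a non-negative combination of $\Phi\setminus J$.
\end{itemize}
The number of new forms and relations is linear in the number of statements and rules.
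\end{proposition}

\begin{proof}
For each $j$, add the rule that infers $\ell_j\le0$ from all inequalities $\phi\le0$, $\phi\in\Phi$. It is sound because, by \eqref{eq:rho}, the only point of $K$ satisfying its premises is $0$.

Let $T$ be a rule with conclusion $\ell_j\le0$. By Farkas' lemma,
\[
\ell_j=\sum_{j'<j}\alpha_{j'}\ell_{j'}+\sum_\phi\beta_\phi\phi-\sum_\phi\beta'_\phi\phi
\]
with $\alpha,\beta,\beta'\ge0$, where $\alpha$ and $\beta$ are supported on the premises of $T$. Let $\pi_1,\ldots,\pi_q$ be the new coordinates. For all statements and rules, add the forms
\[
\pi_j,\qquad \bar\pi_j=\pi_j-\ell_j,\qquad
\nu_T=\sum_{j'<j}\alpha_{j'}\pi_{j'}+\sum_\phi\beta_\phi\phi-\pi_j .
\]
A point of $K$ lifts to the new cone by $\pi_j=\max\{\ell_j,0\}$. The point $0$ has no other lift, because the added rules force $\pi_j\le0$. So we have a system, and \eqref{eq:rho} holds for it with some weights $\rho'>0$. List the relations
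\begin{align}
\nu_T+\pi_j&=\sum_{j'<j}\alpha_{j'}\pi_{j'}+\sum_\phi\beta_\phi\phi, \label{eq:rel1}\\
\nu_T+\bar\pi_j&=\sum_{j'<j}\alpha_{j'}\bar\pi_{j'}+\sum_\phi\beta'_\phi\phi \label{eq:rel2}
\end{align}
for all $T$, and the relation $\pi_q=\bar\pi_q+\sum_{\phi\in\Phi'}\rho'_\phi\phi$.

(a) By induction on $j$, consistency with \eqref{eq:rel1} gives $\pi_j\notin J'$ whenever $\ell_j\le0$ is derivable. If $J$ were refuted, then $\pi_q\notin J'$. All other members of $\Phi'$ have non-zero coefficients of one sign in the last relation, so $J'$ would be empty.

(b) Let $s$ be the coefficients of the combination. We eliminate the new forms for $j=q,\ldots,1$. Once those for all later statements are gone, the coefficient of the coordinate $\pi_j$ gives
\[
s(\pi_j)+s(\bar\pi_j)=\sum_{T\text{ concluding }\ell_j\le0}s(\nu_T).
\]
Call this number $S$. If $S=0$, there is nothing to eliminate. Otherwise, regroup these terms into the left-hand sides of \eqref{eq:rel1} and \eqref{eq:rel2}, with weights $s(\nu_T)s(\pi_j)/S$ and $s(\nu_T)s(\bar\pi_j)/S$. A left-hand side of positive weight avoids $J'$. By consistency, so does its right-hand side. Substituting the right-hand sides completes the step.
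\end{proof}

\subsection{Folding}

This subsection constructs a calculus that verifies membership in $P$ from binary digits. It combines three known devices: building coefficients from three-term equations, as in \cite{PW15}; iterated reflections, as in \cite{BN01,Yarotsky17}; and checking a linear equation with a bounded carry \cite{BC96}.

Let $\Gamma\ge1$ be the least integer bounding the absolute values of the entries of $A$, and let $M=m(m\Gamma)^m+1$. By Cramer's rule, the positive coordinates of the vertices of $P$ exceed $m/M$. Every point of $P$ is a convex combination of at most $m$ vertices, one of which has weight at least $1/m$. Hence
\begin{equation}\label{eq:large}
\chi(\{\,i\mid M\lambda_i>1\,\})=1\qquad\text{for all }\lambda\in P .
\end{equation}

Choose affine functions $\xi_1,\ldots,\xi_p$ of $\lambda\in\R^m$ as follows. Let $\xi_i=2\lambda_i-1$ for $i\in[m]$ and $\xi_{m+1}=1$. Every later function has the form $\xi_r=(\pm\xi_{r'}\pm\xi_{r''})/2$ with $r',r''<r$, possibly equal. We require that the list contain $2^{-D}$ times each of the {\em targets\/}
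\[
(A^T\lambda)_j\ \ (j\in[n]),\qquad 1^T\lambda-1,\qquad M\lambda_i-1\ \ (i\in[m]).
\]
This is possible with $p,D=L^{O(1)}$. The functions $0$ and $\lambda_i$ take one step each. Scaled integer multiples are obtained by averaging along the binary expansion. Scaled sums are obtained by a balanced tree of averages, and averaging with $0$ equalizes the scales.

Put $e=1^T\lambda$. Let $t_{r,0}$ be the linear form obtained from $\xi_r$ by multiplying its constant term by $e$. By induction, $|t_{r,0}|\le e$ when $\lambda\ge0$. The following identities, called {\em checks}, hold whenever $A^T\lambda=0$:
\begin{itemize}
\item $t_{m+1,0}-e=0$;
\item $2t_{r,0}\mp t_{r',0}\mp t_{r'',0}=0$, for each averaging step;
\item $t_{r,0}=0$, if $\xi_r$ represents one of the first $n+1$ targets.
\end{itemize}
Each check has the form $\sum_{r\in[p]}\gamma_rt_{r,0}+\gamma_0e=0$ with integer coefficients, $\sum_{r\in[p]}|\gamma_r|\le4$ and $|\gamma_0|\le1$.

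Fix $k=L^{O(1)}$ such that $\eta=2^{2-k}$ satisfies
\begin{equation}\label{eq:k}
2^D(p+1)\eta<((m+1)M)^{-(m+1)} .
\end{equation}
For $r\in[p]$ and $l\in[k]$, introduce a free {\em folding variable\/} $t_{r,l}$ and two forms
\[
F^\sigma_{r,l}=t_{r,l}-2\sigma t_{r,l-1}+e,\qquad\sigma\in\{-1,1\}.
\]
Their non-negativity means $t_{r,l}\ge2|t_{r,l-1}|-e$, so it implies $t_{r,l}\ge-e$. For $\lambda\ge0$ with $e=1$, the {\em canonical lift\/} sets $t_{r,l}=2|t_{r,l-1}|-1$. It satisfies $|t_{r,l}|\le1$ and $0\le F^\sigma_{r,l}\le4$.

All systems below contain the forms $\lambda_i$ and $F^\sigma_{r,l}$, and $W$ is defined by the equations $A^T\lambda=0$ alone. We identify the form $\lambda_i$ with its index $i$. A set $J\subseteq\Phi$ is {\em coded\/} if for all $r,l$ there is a sign $\sigma_{r,l}$ such that $F_{r,l}^{\sigma_{r,l}}\notin J$.

\begin{proposition}\label{th:digits}
There is a calculus with $L^{O(1)}$ statements and rules such that, if $J$ is coded and not refuted, then:
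\begin{itemize}
\item[(a)] all inequalities $t_{r,l}\le e$, $l\in[k]$, are derivable;
\item[(b)] there is $I^*\subseteq J\cap[m]$ with $\chi(I^*)=1$ such that $M\lambda_i\ge e$ is derivable for all $i\in I^*$.
\end{itemize}
\end{proposition}

\begin{proof}
For each check $\gamma$, each $l\in\{0,\ldots,k\}$, each choice of signs $\tau_r$ for the indices $r\in[p]$ with $\gamma_r\ne0$, and each integer $c$ with $|c|\le12$, consider the equation
\[
E_\gamma(l,\tau,c):\qquad \sum_{r\in[p]}\gamma_r\tau_rt_{r,l}+ce=0 .
\]
It counts as two statements. We list first the statements $t_{r,l}\le e$ by increasing $l$, then $M\lambda_i\ge e$, then these equations by increasing $l$, and finally $e\le0$. The rules are as follows. In rules 3 and 4, $r$ ranges over the indices with $\gamma_r\ne0$.
\begin{enumerate}
\item From $F^\sigma_{r,l}\le0$ and, if $l>1$, $t_{r,l-1}\le e$, infer $t_{r,l}\le e$.
\item If $\xi_r$ represents $M\lambda_i-1$, from $F^{1}_{r,1}\le0$ infer $M\lambda_i\ge e$. From $M\lambda_i\ge e$ and $\lambda_i\le0$ infer $e\le0$.
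\item Infer $E_\gamma(0,1,\gamma_0)$ without premises. For $|c|\le4$, from $E_\gamma(l-1,\tau,c)$ and all $F^{\sigma_r}_{r,l}\le0$ infer $E_\gamma(l,\tau',2c+\sum_r\gamma_r\tau'_r)$, where $\tau'_r=\tau_r\sigma_r$.
\item For $|c|>4$ and $l\ge1$, from $E_\gamma(l,\tau,c)$ and all $t_{r,l}\le e$ infer $e\le0$.
\end{enumerate}
Rules 1 and 4 are sound because $t_{r,l}\ge-e$ and $|t_{r,0}|\le e$ on $K$. Rule 2 is sound because $F^{-1}_{r,1}-F^{1}_{r,1}=4t_{r,0}$. In rule 3, the premises give $F^{\sigma_r}_{r,l}=0$ on $K$, that is, $2\tau_rt_{r,l-1}=\tau'_r(t_{r,l}+e)$. There are $O(pk)$ statements and rules.

Let $J$ be coded and not refuted. Rule 1 gives (a). Put
\[
\tau_{r,l}=\sigma_{r,1}\cdots\sigma_{r,l},\qquad
\hat t_r=\sum_{l\in[k]}2^{-l}\tau_{r,l}\in(-1,1).
\]
The sign of $\hat t_r$ is $\sigma_{r,1}$. For each check, rule 3 successively derives equations with carries $c_0=\gamma_0$ and $c_l=2c_{l-1}+\sum_r\gamma_r\tau_{r,l}$. A first carry with $|c_l|>4$ would satisfy $|c_l|\le12$ and refute $J$ by rule 4. So $|c_k|\le4$, and
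\begin{equation}\label{eq:approx}
\Bigl|\gamma_0+\sum_{r\in[p]}\gamma_r\hat t_r\Bigr|=2^{-k}|c_k|\le\eta .
\end{equation}

Define $\hat\lambda_i=(\hat t_i+1)/2$ for $i\in[m]$. By \eqref{eq:approx} and induction on $r$, we have $|\hat t_r-\xi_r(\hat\lambda)|\le r\eta$. Let $I^*$ consist of those $i$ for which the function $\xi_r$ representing $M\lambda_i-1$ has $\sigma_{r,1}=1$. For the other $i$, the corresponding $\hat t_r$ is negative. For the first $n+1$ targets, \eqref{eq:approx} gives $|\hat t_r|\le\eta$. Therefore $\hat\lambda$ violates each of the constraints
\begin{equation}\label{eq:feas}
\lambda\ge0,\qquad A^T\lambda=0,\qquad1^T\lambda=1,\qquad M\lambda_i\le1\ \ (i\notin I^*)
\end{equation}
by at most $2^D(p+1)\eta$.

Minimizing the largest violation of \eqref{eq:feas} is a linear program in $m+1$ variables with integer data bounded by $M$. By Cramer's rule, its value is either zero or at least the right-hand side of \eqref{eq:k}. Hence \eqref{eq:feas} is feasible, and \eqref{eq:large} gives $\chi(I^*)=1$. For $i\in I^*$, rule 2 derives $M\lambda_i\ge e$, and it would refute $J$ if $i\notin J$.
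\end{proof}

To force a set to be coded, we use the penalty
\[
H=\frac1p\sum_{r\in[p]}\sum_{l\in[k]}5^{-l}(t_{r,l}+e).
\]
It is non-negative on $K$. If $e\ge0$ and all $t_{r,l}\le e$, then $H\le e/2$.

\begin{proposition}\label{th:penalty}
Let $w\ge0$ and $s^\sigma_{r,l}\ge0$. Suppose that $\sum s^\sigma_{r,l}F^\sigma_{r,l}-wH$ does not depend on the folding variables. Then $S_{r,l}=s^{1}_{r,l}+s^{-1}_{r,l}$ satisfies
\[
\theta_l/5\le S_{r,l}\le2\theta_l,\qquad\text{where }\theta_l=5^{-l}w/p .
\]
\end{proposition}

\begin{proof}
Put $s^\sigma_{r,k+1}=0$. The coefficient of $t_{r,l}$ gives $S_{r,l}-\theta_l=2(s^{1}_{r,l+1}-s^{-1}_{r,l+1})$. By downward induction on $l$, we get $|S_{r,l}-\theta_l|\le2S_{r,l+1}\le\frac45\theta_l$.
\end{proof}

\subsection{The Two Constructions}

\begin{proof}[Proof of Theorem~\ref{th:sim}]
{\em The system.} We represent gates by linear inequalities, in the spirit of \cite{OP19}. Assume that every gate has a path to the output node $o$. For an input $i$, put $G_i=2M\lambda_i$. For a gate $v$ with arguments $v',v''$, introduce a free variable $G_v$ and the {\em forms of $v$\/}:
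\[
G_{v'}+G_{v''}-G_v\quad\text{(OR)},\qquad\qquad
G_{v'}-G_v\ \text{ and }\ G_{v''}-G_v\quad\text{(AND)}.
\]
Let $\Phi$ consist of these, the forms $\lambda_i$ and $F^\sigma_{r,l}$, and
\[
\omega=G_o-e-H .
\]

Every $\lambda\in P$ lifts to $K$. Take its canonical lift, and evaluate OR as a sum and AND as a minimum. Each node that is true on $\{\,i\mid M\lambda_i>1\,\}$ gets a value of at least $2$. By \eqref{eq:large} and $C\ge\chi$, this includes $o$, so $\omega\ge1/2$.

At a point of $K$ with $e=0$ we have $\lambda=0$, all $t_{r,l}\ge0$ and all $G_v\le0$. Then $\omega\ge0$ forces all $t_{r,l}=0$ and $G_o=0$. Going back from the output gives all $G_v=0$. So we have a system, and the slice $e=1$ of $K$ projects onto $P$.

{\em The calculus.} Extend the calculus of Proposition~\ref{th:digits} by the statements $G_v\le0$, $G_v\ge0$ and $G_v\ge2e$ for all nodes. Place them in topological order just before $e\le0$. Add the following sound rules, where $c\in\{0,2\}$ and the arguments $v',v''$ are taken in either order.
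\begin{itemize}
\item[(i)] For an input $i$, infer $G_i\ge0$ without premises, $G_i\le0$ from $\lambda_i\le0$, and $G_i\ge2e$ from $M\lambda_i\ge e$.
\item[(ii)] For an AND gate, infer $G_v\le0$ from $G_{v'}\le0$. Infer $G_v\ge ce$ from $G_{v'}-G_v\le0$ and $G_{v'}\ge ce$.
\item[(iii)] For an OR gate, infer $G_v\le0$ from $G_{v'}\le0$ and $G_{v''}\le0$. Infer $G_v\ge ce$ from $G_{v'}+G_{v''}-G_v\le0$, $G_{v'}\ge ce$ and $G_{v''}\ge0$.
\item[(iv)] Infer $e\le0$ from $G_o\le0$.
\item[(v)] Infer $e\le0$ from $\omega\le0$, $G_o\ge2e$ and all $t_{r,l}\le e$.
\end{itemize}
Rule (iv) is sound because $\omega,H\ge0$ on $K$. The premises of (v) give $0\ge\omega\ge e/2$.

Apply Proposition~\ref{th:calculus}, and then Proposition~\ref{th:function} with $\psi=b^T\lambda$. The result is a reformulation with a regular matrix and size $O(|C|)+L^{O(1)}$. All its coefficients come from rational linear systems and linear programs of polynomial size.

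{\em Its traps.} Take a trap of value $z$. The two propositions give a set $J\subseteq\Phi$ that is not refuted, and coefficients $s\ge0$ vanishing on $J$, such that
\begin{equation}\label{eq:state}
\sum_{\phi\in\Phi}s(\phi)\,\phi=ze-b^T\lambda\qquad\text{on }W .
\end{equation}
Put $w=s(\omega)$. The right-hand side contains no folding variables, so Proposition~\ref{th:penalty} applies. It contains no gate variables either. Call a gate {\em loaded\/} if one of its forms has a positive coefficient $s$. The coefficient of $G_v$ in \eqref{eq:state} shows that a gate $v$ is loaded iff
\begin{itemize}
\item $v=o$ and $w>0$, or
\item $G_v$ occurs in a form of a later gate, and this form has a positive coefficient.
\end{itemize}

Suppose that $w>0$. Then all $S_{r,l}>0$, so $J$ is coded, and Proposition~\ref{th:digits} gives a set $I^*$. Let $v$ be an input or a loaded gate. We claim that $G_v\ge0$ is derivable, and that $G_v\ge2e$ is derivable if $v$ is true on $I^*$. For inputs this follows from (i). A loaded gate has a form $\phi$ with $s(\phi)>0$. Then $\phi\le0$ is an axiom, and the arguments that occur in $\phi$ are inputs or loaded gates. So the claim follows by induction from (ii) and (iii).

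The output is an input or a loaded gate, and $C(I^*)\ge\chi(I^*)=1$. Thus $G_o\ge2e$ is derivable. Since $\omega\notin J$, rule (v) refutes $J$, a contradiction.

Hence $w=0$. No gate is loaded, as one sees by considering the last loaded gate, and all $S_{r,l}$ vanish. Only the coefficients $s_i=s(\lambda_i)$ remain in \eqref{eq:state}. So $z1-b-s$ is orthogonal to the kernel of $A^T$, and there is $x$ with
\[
Ax+b=z1-s .
\]
Let $I=J\cap[m]$. If $C(I)=0$, rules (i)--(iii) derive $G_v\le0$ for all nodes false on $I$, and (iv) refutes $J$. So $C(I)=1$, and in particular $I\ne\emptyset$. As $s\ge0$ vanishes on $I$, we get $f_b(x)=z$ and $I\subseteq\argmax(Ax+b)$. Monotonicity of $C$ gives the required property. To compute $x$, carry out the substitutions in Proposition~\ref{th:calculus}(b) and solve one linear system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eps}]
Let $\Phi$ consist of the forms $\lambda_i$, $F^\sigma_{r,l}$ and $\omega=e-H$. As above, this is a system, and the slice $e=1$ of its cone projects onto $P$. Extend the calculus of Proposition~\ref{th:digits} by one rule, which infers $e\le0$ from $\omega\le0$ and all $t_{r,l}\le e$. Apply Propositions~\ref{th:calculus} and~\ref{th:function} with
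\[
\psi=b^T\lambda+\tfrac\epsilon3\,\omega .
\]
The offsets have the form $Bb+\epsilon d$, and $\tilde A,B,d$ depend only on $A$.

A trap of value $z$ gives a set $J$ that is not refuted and coefficients $s\ge0$ vanishing on $J$. With $w=s(\omega)+\epsilon/3$, they satisfy
\begin{equation}\label{eq:state2}
\sum_{i\in[m]}s_i\lambda_i+\Bigl(\sum s^\sigma_{r,l}F^\sigma_{r,l}+w\omega\Bigr)=ze-b^T\lambda\qquad\text{on }W .
\end{equation}
Since $w>0$, Proposition~\ref{th:penalty} shows that $J$ is coded. By Proposition~\ref{th:digits}(a) and the added rule, $\omega\in J$. Hence $w=\epsilon/3$.

By Proposition~\ref{th:digits}(b), some $\lambda\in P$ is supported in $J\cap[m]$. Evaluate \eqref{eq:state2} at its canonical lift. The first sum vanishes, so
\[
z\le b^T\lambda+4\sum_{r,l}S_{r,l}+w\le h(b)+8w\sum_{l\ge1}5^{-l}+w=h(b)+\epsilon .
\]

Finally, the bracket in \eqref{eq:state2} contains no folding variables, so it is a form $y^T\lambda$ on $\R^m$. Evaluating it at the canonical lifts of the unit vectors gives $y\ge0$. As before, there is $x$ with $Ax+b=z1-s-y$, and so $f_b(x)\le z$.
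\end{proof}

\begin{thebibliography}{99}

\bibitem{BW06} A.~Beimel and E.~Weinreb. Monotone circuits for monotone weighted threshold functions. {\em Information Processing Letters}, 97(1), 2006.

\bibitem{BN01} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. {\em Mathematics of Operations Research}, 26(2), 2001.

\bibitem{Bertsekas88} D.~P. Bertsekas. The auction algorithm: A distributed relaxation method for the assignment problem. {\em Annals of Operations Research}, 14, 1988.

\bibitem{BKNW09} C.~Bessiere, G.~Katsirelos, N.~Narodytska, and T.~Walsh. Circuit complexity and decompositions of global constraints. In {\em IJCAI}, 2009. arXiv:0905.3757.

\bibitem{BC96} A.~Boudet and H.~Comon. Diophantine equations, Presburger arithmetic and finite automata. In {\em CAAP}, 1996.

\bibitem{CGRSS25} B.~Cavalar, M.~G\"o\"os, A.~Riazanov, A.~Sofronova, and D.~Sokolov. Monotone circuit complexity of matching. arXiv:2507.16105, 2025.

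\bibitem{DW20} T.~Dlask and T.~Werner. A class of linear programs solvable by coordinate-wise minimization. In {\em LION}, 2020. arXiv:2001.10467.

\bibitem{DW23} T.~Dlask and T.~Werner. Activity propagation in systems of linear inequalities and its relation to block-coordinate descent in linear programs. {\em Constraints}, 28, 2023.

\bibitem{Kolmogorov06} V.~Kolmogorov. Convergent tree-reweighted message passing for energy minimization. {\em IEEE Trans.\ PAMI}, 28(10), 2006.

\bibitem{OP19} M.~de~Oliveira Oliveira and P.~Pudl\'ak. Representations of monotone Boolean functions by linear programs. {\em ACM Trans.\ Computation Theory}, 11(4), 2019.

\bibitem{PW15} D.~Pr\r{u}\v sa and T.~Werner. Universality of the local marginal polytope. {\em IEEE Trans.\ PAMI}, 37(4), 2015.

\bibitem{Rao26} A.~Rao. Monotone circuit lower bounds from spread matchings. ECCC Report TR26-129, revision 4, 2026.

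\bibitem{Savchynskyy12} B.~Savchynskyy, S.~Schmidt, J.~Kappes, and C.~Schn\"orr. Efficient MRF energy minimization via adaptive diminishing smoothing. In {\em UAI}, 2012.

\bibitem{VW24} V.~Vor\'a\v cek and T.~Werner. Convergence of some convex message passing algorithms to a fixed point. In {\em ICML}, 2024. arXiv:2403.07004.

\bibitem{Werner07} T.~Werner. A linear programming approach to max-sum problem: A review. {\em IEEE Trans.\ PAMI}, 29(7), 2007.

\bibitem{Werner17} T.~Werner. On coordinate minimization of convex piecewise-affine functions. Research Report CTU--CMP--2017--05, 2017. arXiv:1709.04989.

\bibitem{WPD20} T.~Werner, D.~Pr\r{u}\v sa, and T.~Dlask. Relative interior rule in block-coordinate descent. In {\em CVPR}, 2020.

\bibitem{Yarotsky17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. {\em Neural Networks}, 94, 2017.

\end{thebibliography}

\end{document}
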